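# On a short proof that constraints benefit a receiver in binary persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Kempe and Subramanian studied Bayesian persuasion with two states and two actions, in which the receiver wants to match the state and the sender is partially aligned with her. They showed that tightening the bounds on the receiver's action probabilities never hurts her, provided that the bounds permit perfect matching and that ties among sender-optimal schemes are resolved in her favor.

We give a short, self-contained proof of this theorem. It compares both equilibria to one auxiliary signaling scheme, and replaces a reduction to direct schemes, a four-way case analysis, and the solution of the sender's optimization problem. The same proof allows constraints that are not intervals, and needs only supermodularity of the sender's utility. Outside of degenerate instances, this weaker condition is also necessary.

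## 1 Introduction

The argument in this paper is essentially contained in the following exchange between the chair of a hiring committee and a letter writer.

> ERIN: Good news: the dean lets us interview more candidates this year.
>
> FRANK: Wonderful. I will add some students to my list.
>
> ERIN: Had you left out any strong ones?
>
> FRANK: Of course not. With so few slots, I put the strong ones first.
>
> ERIN: Then who are the ones you are adding?

Erin can tell that her new freedom will not help her, and she can do so without computing Frank's optimal list. His old list is still available to him, so he has no reason to settle for fewer interviews. It also contains every strong student, so any additional interview goes to a weak one.

Su, Kempe and Subramanian [6] identified this phenomenon and proved that it holds in a binary model of Bayesian persuasion. Our goal is to show that Erin's reasoning, made precise, is a complete proof of their theorem.

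### 1.1 The Model: An Overview

We use the model of [6], defined formally in Section 2. A sender (he) commits to a signaling scheme for a binary state of the world. A receiver (she) sees the signal and takes one of two actions. She is *state-matching*: in each state, she prefers the corresponding action. He is *action-matching*: for each action, he prefers the corresponding state.

A publicly known constraint restricts the overall probability with which she takes each action. The constraint is *feasible* if it would let a fully informed receiver always match the state.

### 1.2 Our Results

Our contribution is a new proof of the following result.

**Theorem 1 (Su, Kempe and Subramanian [6], stated informally).** *With two states and two actions, a state-matching receiver facing an action-matching sender weakly prefers the tighter of two nested feasible constraints, if ties among sender-optimal schemes are resolved in her favor.*

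The proof in [6] begins with a proposition reducing to recommendations that are followed deterministically. It then separates four cases of sender preferences. In the main case, two exchange arguments establish the shape of an optimal scheme, after which the sender's problem is solved and the solutions are compared.

Our proof, in Section 3, works directly with arbitrary schemes and randomized responses. Apart from the immediate case in which full revelation is optimal, it uses two one-line inequalities, one auxiliary scheme, and one deviation by the receiver. It never determines which of the sender's constraints binds. Indifferent players and degenerate priors need no separate treatment.

At no extra cost, the constraints may be arbitrary closed sets containing the prior, and action-matching may be weakened to supermodularity. In Section 3.1, we show that supermodularity cannot be weakened further when the prior has full support and the receiver is not indifferent at the prior.

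### 1.3 Related Work

The underlying persuasion model is due to Kamenica and Gentzkow [4]. The constrained model and the theorem are due to Su et al. [6], whose proof is the only earlier one we know of. Two of our ingredients come from these papers. First, our auxiliary scheme errs in only one direction, like the prosecutor's scheme in [4] and the optimal schemes in [6]. Second, our bound on the sender's gain is an algebraic form of the exchange argument in [6], whose Inequality (6) is exactly supermodularity. What is new is the direct comparison of the two equilibria, together with the deviation which shows that the auxiliary scheme is obeyed.

Several papers study how fixing a marginal distribution aligns incentives. Lin and Liu [5] consider a sender who can make any deviation that preserves the distribution of messages. They use the classical fact that, for fixed marginals, a supermodular utility favors matching states and actions assortatively. Bergemann, Gan and Li [2] show that under an exact quota, a sender whose utility is the receiver's plus a state-independent bias chooses the information best for the receiver. Theorem 1 instead compares two nested ranges within which the receiver remains free to optimize.

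Other restrictions have been studied as well. Ichihashi [3] shows how a receiver with two actions can benefit from limits on the sender's information. Babichenko, Talgam-Cohen and Zabarnyi [1] constrain the receiver's posterior beliefs.

## 2 Problem Formulation

### 2.1 States, Actions, and Utilities

The state is $\theta\in\{\theta_1,\theta_2\}$, with common prior $p=\mathbb P[\theta=\theta_1]$. The receiver takes an action $a\in\{a_1,a_2\}$. The utilities of the sender and receiver are $U_S(\theta,a)$ and $U_R(\theta,a)$. For $i=1,2$, we write

$$
g_i=U_S(\theta_i,a_{3-i})-U_S(\theta_i,a_i),\qquad
\ell_i=U_R(\theta_i,a_i)-U_R(\theta_i,a_{3-i})
$$

for the sender's gain and the receiver's loss from a mismatch in state $\theta_i$.

**Definition 1 (Preferences).** The receiver is *state-matching* if $\ell_1,\ell_2\ge0$. The sender is *action-matching* if $U_S(\theta_1,a_1)\ge U_S(\theta_2,a_1)$ and $U_S(\theta_2,a_2)\ge U_S(\theta_1,a_2)$. He is *supermodular* if $g_1+g_2\le0$.

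Adding the two action-matching inequalities shows that every action-matching sender is supermodular.

### 2.2 Signaling Schemes and the Constrained Receiver

A *signaling scheme* $\phi$ is a randomized map from states to a finite set of at least two signals. A *response* is a randomized map from signals to actions.

**Definition 2 (Constraints).** A *constraint* is a closed set $B\subseteq[0,1]$. Given a scheme, a response is *allowed* if $\mathbb P[a=a_1]\in B$, where the probability is over the state, the signal and the response. The constraint is *feasible* if $p\in B$. It is *more binding* than $B'$ if $B\subseteq B'$.

The constraints in [6] are the intervals $B=[\underline b,\overline b]$.

A *best response* maximizes the receiver's expected utility among allowed responses. As in [6], she chooses among best responses one that the sender likes most. A scheme is *sender-optimal* if it maximizes his expected utility given this behavior.

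## 3 The Main Result

We now state and prove the theorem. For interval constraints and an action-matching sender, it yields Theorem 2 of [6].

**Theorem 2.** *Let the state and action spaces be binary, the receiver state-matching, and the sender supermodular. Let $B\subseteq B'$ be feasible constraints. Let $\phi$ be best for the receiver among the sender-optimal schemes under $B$, and let $\phi'$ be any sender-optimal scheme under $B'$. Then the receiver's expected utility from $\phi$ under $B$ is at least her expected utility from $\phi'$ under $B'$.*

*Proof.* For any scheme and response, let $e_i=\mathbb P[\theta=\theta_i,\ a\ne a_i]$, and call $d=e_2-e_1=\mathbb P[a=a_1]-p$ the *excess*. Relative to perfect matching, the sender's expected gain $G$ and the receiver's expected loss $L$ satisfy

$$
G=g_1e_1+g_2e_2\ \le\ g_2d,\qquad\qquad
L=\ell_1e_1+\ell_2e_2\ \ge\ \ell_2d, \tag{1}
$$

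because $g_1\le-g_2$ and $\ell_1\ge-\ell_2$. We write $G(\cdot),L(\cdot)$ for the values resulting from a scheme under $B$, and $G'(\cdot),L'(\cdot)$ for those under $B'$.

Under full revelation, matching the state is allowed, so the receiver loses $0$ and the sender gains at least $0$. If $G(\phi)\le0$, full revelation is therefore sender-optimal under $B$, and $L(\phi)=0\le L'(\phi')$.

So assume that $G(\phi)>0$, and let $e_1,e_2,d$ now refer to $\phi$ under $B$. The hypotheses are symmetric in the indices 1 and 2, so we may assume that $d\ge0$. Then (1) gives $d>0$ and $g_2>0$.

Let $\psi$ be the scheme that recommends $a_1$ on all of state $\theta_1$ and on probability mass $d$ of state $\theta_2$, and recommends $a_2$ otherwise. This is possible because $d\le e_2\le1-p$.

*Obeying $\psi$ is a best response under both constraints.* Facing $\phi$, the receiver could have switched each choice of $a_1$ to $a_2$ with independent probability $\lambda=d/(p+d)>0$. This is allowed, since it brings $\mathbb P[a=a_1]$ to $p\in B$. It changes her loss by $\lambda\,(\ell_1(p-e_1)-\ell_2e_2)$, which must be nonnegative because she was best-responding. Hence

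$$
\ell_2d\ \le\ \ell_2e_2\ \le\ \ell_1(p-e_1)\ \le\ \ell_1p .
$$

When $\psi$ recommends $a_1$, obeying contributes $\ell_2d$ to her loss, while disobeying contributes $\ell_1p$. When it recommends $a_2$, obeying costs nothing. Thus, obeying is optimal among all responses. It is also allowed, since it plays $a_1$ with the same probability $p+d\in B\subseteq B'$ as her response to $\phi$. Under either constraint, $\psi$ therefore gives the receiver loss $\ell_2d$, and by her tie-breaking, it gives the sender gain at least $g_2d$.

*Comparing both schemes to $\psi$.* Under $B$, we have $G(\psi)\ge g_2d\ge G(\phi)$ by (1). So $\psi$ is sender-optimal as well, and the choice of $\phi$ gives $L(\phi)\le\ell_2d$.

Under $B'$, let $d'$ be the excess of $\phi'$. By (1) and the optimality of $\phi'$, we have $g_2d'\ge G'(\phi')\ge G'(\psi)\ge g_2d$, so $d'\ge d$. Using (1) once more,

$$
L(\phi)\ \le\ \ell_2d\ \le\ \ell_2d'\ \le\ L'(\phi'). \qquad\blacksquare
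$$

*Remark.* As in [6], the theorem takes the optimal schemes as given. They do exist. Let $K$ be the set of recommendation schemes for which obeying is both allowed under $B$ and optimal signal by signal. This set is compact and contains full revelation. The construction of $\psi$ did not use the optimality of $\phi$, so the outcome of every scheme is weakly worse for both players than the obedient outcome of some scheme in $K$. A member of $K$ whose obedient outcome maximizes $(G,-L)$ lexicographically can thus serve as $\phi$. The same argument applies to $B'$.

### 3.1 Necessity of Supermodularity

The proof used only one property of the sender, namely $g_1+g_2\le0$. The next proposition, which is not needed for Theorem 2, shows that this is the exact condition outside of degenerate instances.

**Proposition 1.** *In the binary model, let $0<p<1$, let the receiver be state-matching with $\ell_1p\ne\ell_2(1-p)$, and let $g_1+g_2>0$. Then every sender-optimal scheme under $B=\{p\}$ leaves the receiver strictly worse off than every scheme under $B'=[0,1]$.*

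*Proof.* Under $B$, every allowed response has $e_1=e_2=:e$, so $G=(g_1+g_2)e$ and $L=(\ell_1+\ell_2)e$. By revealing nothing, the sender makes the action independent of the state and obtains $e=p(1-p)$. Every sender-optimal scheme therefore has $e\ge p(1-p)$, and

$$
L\ \ge\ (1-p)\cdot\ell_1p+p\cdot\ell_2(1-p)\ >\ \min\{\ell_1p,\ \ell_2(1-p)\}.
$$

Under $B'$, the receiver can limit her loss to the right-hand side by playing a constant action. $\blacksquare$

## 4 Discussion

We proved the theorem of Su et al. by exhibiting one scheme that is sender-optimal under the tighter constraint and remains available under the looser one. By (1), the sender can improve on it only by increasing the excess, which cannot help the receiver.

### 4.1 Ex Ante and Ex Post Obedience

A constrained receiver optimizes across all signals at once, so her action after a particular signal need not be optimal for that signal. Su et al. point out this distinction, and their proof then works with the signal-by-signal incentive constraint. The deviation to probability $p$ in our proof connects the two notions. As the remark after Theorem 2 shows, under the hypotheses of the theorem, neither player loses if only schemes obeyed signal by signal are used.

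### 4.2 Larger State and Action Spaces

Our argument relies on a single number, the excess, bounding both players' utilities. With three actions, the distribution of actions can move away from the prior in several directions, and limiting one of them may push the sender toward another. Indeed, [6, Section 4] gives a three-state, three-action example in which a constraint hurts the receiver. Finding natural larger instances that admit an analogue of (1) may be a useful approach to the question, raised in [6], of how far the theorem extends.
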